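# Exact Approximation Ratios for Co-Clustering by Independent Row and Column Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-clustering partitions the rows and the columns of a matrix so that every resulting block is nearly constant. The standard approximation algorithm clusters the rows and the columns independently. Since 2008, its worst-case ratio has been known to lie between $2$ and $1+\sqrt2$ for binary matrices under the absolute loss, and to be at most $3^p$ for real matrices under the $p$th power loss. We determine the ratio exactly. For a general loss and tensors of any order $m$, we prove that it equals the best constant in a tensorization inequality on product probability spaces. We then compute this constant. Under the absolute loss it is $1/(2^{1/m}-1)$ for both binary and real data, which is $1+\sqrt2$ for matrices. For matrices under the $p$th power loss it is $2^{p-1}$ when $p\ge2$, and it is given by a one-variable formula when $1<p<2$. Under the Kullback–Leibler and Bernoulli likelihood losses it is $m$, with no dependence on the range of the data.

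## 1 Introduction

Many data sets record interactions between two collections of objects, such as documents and words, genes and conditions, or the senders and receivers of a directed network. A basic way to summarize such data is to group both collections and to describe each pair of groups by one number. This task is called *co-clustering* or *biclustering*. It goes back to Hartigan (1972) and is widely used in text mining and network analysis (Dhillon, 2001; Banerjee et al., 2007; Rohe et al., 2016).

Finding an optimal co-clustering is NP-hard, and the two partitions interact through the objective. Clustering a single collection of vectors is much better understood. It is therefore natural to cluster the rows, to cluster the columns in a separate run, and to combine the two answers. We call this method *independent clustering*. It underlies the constant-factor guarantees for co-clustering of Puolamäki et al. (2008) and Anagnostopoulos et al. (2012), and their extension to tensors by Jegelka et al. (2009).

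How much is lost by ignoring the interaction? For matrices under the squared loss the factor is 2, by orthogonality. For other losses, these works leave a gap between the upper bounds and the known examples. The upper bounds relax the problem twice. They first compare the cost of a block with the costs of its rows and columns, and then compare each one-way optimum with the co-clustering optimum. The best constant in the first step was unknown for real data. It was also unclear whether both steps can be tight on the same input.

This paper resolves both points. Our contributions are the following.

- We show that the two steps can always be made tight together. For a general loss, any tensor order and any accuracy of the one-way solver, the worst-case ratio is determined by one inequality about a single block.
- We find the sharp form of this inequality for matrices under every power loss, and for tensors of every order under the absolute loss. This closes the gap between $2$ and $1+\sqrt2$. It also improves the approximation guarantee for real matrices at every $p\in[1,\infty)$ other than 2. At $p=4$, for example, the factor drops from 81 to 8.
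- We identify the Bregman losses for which the ratio takes its smallest possible value. They include the Kullback–Leibler and Bernoulli losses. For the Itakura–Saito loss the ratio is unbounded.

### 1.1 Related works

Puolamäki et al. (2008) proved the ratio $1+\sqrt2$ for binary matrices under the absolute loss, and gave binary examples with ratio tending to 2. They also proved the ratio 2 under the squared loss. Anagnostopoulos et al. (2012), in work first presented in 2008, treated real matrices in the entrywise $\ell_p$ norm. Their factor is 3 for all $p\ge1$ and $\sqrt2$ for $p=2$. We measure cost by the $p$th power of the norm, so these factors become $3^p$ and 2.

Anagnostopoulos et al. asked for extensions to Bregman losses and to tensors. Jegelka et al. (2009) obtained a ratio of order $m$ for tensors of order $m$. For Bregman losses, their bound carries an extra factor that compares the largest and smallest curvature of the loss. That factor is unbounded for the Kullback–Leibler loss when entries approach zero. Table 1 compares these results with ours.

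**Table 1.** Worst-case cost ratio of independent clustering with exact one-way solvers. Every entry in the last column is an equality.

| Loss | Data | Earlier bounds | This work |
|---|---|---|---|
| Absolute | binary matrices | between $2$ and $1+\sqrt2$ | $1+\sqrt2$ |
| Absolute | real matrices | between $2$ and $3$ | $1+\sqrt2$ |
| $p$th power, $1<p<2$ | real matrices | at most $3^p$ | $\kappa_q^{1-p}$, see (3.3) |
| $p$th power, $p>2$ | real matrices | at most $3^p$ | $2^{p-1}$ |
| Absolute | order-$m$ tensors | $O(m)$ | $1/(2^{1/m}-1)$ |
| Kullback–Leibler, Bernoulli | order-$m$ tensors | $O(m)$ times a curvature ratio | $m$ |

Several ingredients of our proofs come from earlier work. The reduction of the upper bound to a single block is that of Puolamäki et al. (2008). Our lower bound uses the sunflower lemma (Erdős and Rado, 1960) and the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989). For power losses we use a pointwise inequality whose product term vanishes by independence, in the spirit of Cox and Kemperman (1983). For the absolute loss we use induction on the dimension, as is common in discrete isoperimetry (Bobkov, 1997). For Bregman losses, the inequality we need is the known subadditivity of $\phi$-entropies (Latała and Oleszkiewicz, 2000; Chafaï, 2004).

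Section 2 defines the problem and the algorithm. Section 3 states the main results, and Section 4 discusses two extensions. Section 5 gives small examples, and Section 6 concludes. The appendices contain the proofs.

## 2 Co-clustering by independent clustering

### 2.1 A brief review of the method

Let $A$ be a tensor of order $m\ge2$ with finite index sets $I_1,\dots,I_m$. Its entries lie in a set $\mathcal X$ with at least two elements. Let $\mathcal C$ be a set of centers and $d:\mathcal X\times\mathcal C\to[0,\infty)$ a loss. The cost of a set $B$ of positions is
$$D(B)=\inf_{c\in\mathcal C}\sum_{i\in B}d(A_i,c).$$
A co-clustering is a tuple $\mathcal P=(P_1,\dots,P_m)$, where $P_j$ partitions $I_j$ into at most $k_j$ clusters. Its cost is
$$L(\mathcal P)=\sum_{S_1\in P_1,\dots,S_m\in P_m}D(S_1\times\cdots\times S_m),\tag{2.1}$$
and $\mathrm{OPT}$ denotes the minimum of (2.1).

Write $i_{-j}$ for a choice of indices in all modes other than $j$. The *one-way cost* of $P_j$ is
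$$L_j(P_j)=\sum_{S\in P_j}\sum_{i_{-j}}D(S\times\{i_{-j}\}).\tag{2.2}$$
This is the ordinary cost of clustering the mode-$j$ slices as vectors. It is the $k$-means objective for the squared loss and the $\ell_1$ $k$-median objective for the absolute loss.

> **Algorithm 1** (Independent clustering)
>
> **Input:** a tensor $A$, cluster numbers $k_1,\dots,k_m$, and an accuracy $\alpha\ge1$.
>
> 1. For each $j$, find a partition $P_j$ into at most $k_j$ clusters whose one-way cost is at most $\alpha$ times the minimum.
> 2. Return $\mathcal P=(P_1,\dots,P_m)$.

### 2.2 The worst-case ratio

Let $R_m(d,\alpha)$ be the supremum of $L(\mathcal P)/\mathrm{OPT}$ over all inputs of order $m$ with $\mathrm{OPT}>0$ and all possible outputs of Algorithm 1. Our goal is to compute it.

We will often use the fact that
$$D(B\cup B')\ge D(B)+D(B')\qquad\text{for disjoint }B,B'.\tag{2.3}$$
Thus splitting a set or discarding positions never increases the cost. In particular, $L_j(P_j)\le L(\mathcal P)$ for every co-clustering.

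## 3 Theoretical analysis

### 3.1 Preliminaries

We assume that one value can be fitted perfectly and that two different values cannot:
$$\inf_c d(x,c)=0\quad\text{for all }x,\tag{C1}$$
$$\inf_c\{d(x,c)+d(y,c)\}>0\quad\text{for all }x\ne y.\tag{C2}$$
All the specific losses in this paper satisfy these conditions.

The *dispersion* of a random variable $Y$ with finitely many values in $\mathcal X$ is $\operatorname{disp}(Y)=\inf_c\mathbb E\,d(Y,c)$. Let $F$ be an $\mathcal X$-valued function on a product of $m$ finite probability spaces with positive weights. Put $V(F)=\operatorname{disp}(F)$. Let $V_j(F)$ be the dispersion of $F$ when only its $j$th argument varies, averaged over the other arguments. Finally, put $\bar V(F)=\frac1m\sum_jV_j(F)$. By (C2), $\bar V(F)>0$ unless $F$ is constant.

**Definition 1** (Tensorization constant). The tensorization constant of $d$ is
$$\rho_m(d)=\sup_F\frac{V(F)}{\bar V(F)},\tag{3.1}$$
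where the supremum runs over all such product spaces and all non-constant $F$.

A function of one argument has $V=m\bar V$. Hence $\rho_m(d)\ge m$ for every loss.

### 3.2 General losses

Our first theorem reduces the algorithmic question to (3.1).

**Theorem 2.** *Suppose (C1) and (C2) hold. For all $m\ge2$ and $\alpha\ge1$,*
$$R_m(d,\alpha)=\alpha\,\rho_m(d).\tag{3.2}$$
*Moreover, for every non-constant $F$ and every $\varepsilon>0$, there is an input whose entries are values of $F$ and on which some output of Algorithm 1 has ratio at least $\alpha V(F)/\bar V(F)-\varepsilon$. If $\alpha=1$, every output on this input has that property.*

The lower bound is the substantial half. The tensor $F$ itself is not a hard input, since with one cluster per mode there is nothing to choose. We instead give each index several coordinates, each of which feeds into one argument of $F$. The cluster budget forces every mode to forget one coordinate. If all modes forget the same coordinate, only one argument of $F$ varies within a block, and the cost per entry is $\bar V(F)$. If they forget different coordinates, all arguments vary and the cost is $V(F)$. The one-way costs do not distinguish these choices, so a small perturbation steers the algorithm to the expensive one.

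The last sentence of the theorem shows that no tie-breaking rule avoids the loss. Also, a binary $F$ yields binary hard inputs.

### 3.3 Power losses

In this subsection $\mathcal X=\mathcal C=\mathbb R$ and $d_p(x,c)=|x-c|^p$.

#### 3.3.1 Matrices under the $p$th power loss

For $1<p<\infty$, let $q=p/(p-1)$ and define
$$\kappa_q=\min_{0\le z\le1}\frac{2z^{q/2}+2^{1-q}(1-z)^q}{(1+z^{q/2})^2}.\tag{3.3}$$
The endpoints show that $0<\kappa_q\le\min\{1/2,\,2^{1-q}\}$. The upper bound rests on the following scalar inequality.

**Lemma 3.** *Let $\psi(a)=\operatorname{sgn}(a)|a|^{p/2}$. For all real $t,a,b$,*
$$|t|^p\le\tfrac12\kappa_q^{1-p}\big(|t-a|^p+|t-b|^p\big)+(1-\kappa_q)^{1-p}\,\psi(a)\psi(b).\tag{3.4}$$

We apply the lemma with $t$ an entry of a block, $a$ the center of its column and $b$ the center of its row. For a random entry, $a$ and $b$ are independent. After a suitable common shift, the last term of (3.4) therefore has mean zero.

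**Theorem 4.** *For $1<p<\infty$,*
$$R_2(d_p,\alpha)=\alpha\,\kappa_q^{1-p}.\tag{3.5}$$
*We have $\kappa_q^{1-p}=2^{p-1}$ for $p\ge2$, and $\kappa_q^{1-p}<(1+\sqrt2)^p$ for all $p>1$.*

In terms of the $\ell_p$ norm, the factor 3 is thus replaced by the exact value $\kappa_q^{-1/q}$. This equals $2^{1-1/p}$ for $p\ge2$. For an example with $p<2$, take $p=4/3$. The substitution $x=z/(1+z^2)$ turns the quotient in (3.3) into $2x^2+(1-2x)^2/8$, whose minimum is $1/10$. The exact cost ratio is then $10^{1/3}\approx2.15$, compared with the earlier bound $3^{4/3}\approx4.33$.

#### 3.3.2 Tensors under the absolute loss

For $p=1$ we can treat every order. Define
$$G_m(u)=m\big(u^{1-1/m}-u\big),\qquad J_m(\mu)=G_m\big(\max\{\mu,1-\mu\}\big).$$
The next lemma is an isoperimetric inequality valid on every finite product space.

**Lemma 5.** *Let $m\ge1$, and let $F$ be $\{0,1\}$-valued with mean $\mu$. Under the absolute loss,*
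$$\sum_{j=1}^mV_j(F)\ge J_m(\mu).\tag{3.6}$$

**Theorem 6.** *For all $m\ge2$,*
$$R_m(d_1,\alpha)=\frac{\alpha}{2^{1/m}-1}.\tag{3.7}$$
*The value is the same if the inputs are restricted to be binary.*

At $m=2$ and $\alpha=1$, (3.7) equals $1+\sqrt2$. Hence the upper bound of Puolamäki et al. (2008) is tight, and it also holds for real matrices. For large $m$, the ratio is asymptotic to $\alpha m/\ln2$. An extremal block is the indicator of a box of volume $1/2$ with equal sides.

### 3.4 Bregman losses

Let $\mathcal X$ be an interval with interior $\mathcal C$. Let $\phi$ be continuous on $\mathcal X$ and twice continuously differentiable on $\mathcal C$, with $\phi''>0$. The associated Bregman loss is $d_\phi(x,c)=\phi(x)-\phi(c)-\phi'(c)(x-c)$.

**Theorem 7.** *For every $m\ge2$, we have $R_m(d_\phi,\alpha)\ge\alpha m$, with equality if and only if $1/\phi''$ is concave. For the Itakura–Saito loss, where $\phi(x)=-\log x$ on $(0,\infty)$, we have $R_m(d_\phi,\alpha)=\infty$.*

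The concavity criterion is the known one for subadditivity of $\phi$-entropies. Theorem 2 turns it into an exact statement about the algorithm. It covers the Kullback–Leibler loss, where $1/\phi''(x)=x$, and the Bernoulli loss, where $1/\phi''(x)=x(1-x)$.

For a binary matrix under the Bernoulli loss, (2.1) is the negative profile log-likelihood of a stochastic co-block model with self-loops allowed. Independent clustering approximates its minimum within the factor $2\alpha$, however sparse the network is.

## 4 Discussions

**On the role of the triangle inequality.** The earlier factor $3^p$ cannot be improved by an argument that uses only metric properties of the loss.

**Theorem 8.** *Let $p\ge1$. The supremum of $R_m(\mathrm{dist}^p,1)$ over all metric spaces $\mathcal X=\mathcal C$ is $(2m-1)^p$.*

At $m=2$ this is $3^p$. The improvements in Section 3.3 therefore depend on the geometry of the real line.

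**On re-optimizing the second partition.** A natural refinement is to cluster the rows first, and then to choose the columns so as to minimize the true co-clustering cost. This does not help in the worst case.

**Theorem 9.** *Let $m=2$, and suppose (C1) and (C2) hold. Consider the method that chooses $P_1$ to minimize $L_1$ and then chooses $P_2$ to minimize $L(P_1,P_2)$. Its worst-case ratio is $\rho_2(d)$.*

## 5 Numerical examples

The inputs behind Theorem 2 use many clusters. For matrices with $p=1$ or $p\ge2$, four clusters per side are enough to approach the worst case. The two examples below are exact calculations with $\alpha=1$.

**Set-up 1 (Binary matrices, absolute loss).** Take $k_1=k_2=4$ and the symmetric pattern
$$\begin{bmatrix}1&0&1&1&1\\0&0&1&1&1\\1&1&1&0&0\\1&1&0&1&0\\1&1&0&0&1\end{bmatrix}.$$
Repeat its rows and columns with multiplicities $(u,v,w,w,u)$, where $v<w<u$ and $2w^2>uv$.

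Given four centers, two of the five row types share a nearest center. Together they cost at least their distance times the smaller of their multiplicities. This gives the following lower bounds.

| Types | Lower bound |
|---|---|
| $\{1,2\}$ | $uv$ |
| $\{3,4\}$ | $2w^2$ |
| $\{1,3\},\{1,4\}$ | $w(u+v+w)$ |
| $\{1,5\}$ | $u(v+2w)$ |
| $\{2,3\},\{2,4\}$ | $v(2u+v+w)$ |
| $\{2,5\}$ | $v(u+v+2w)$ |
| $\{3,5\},\{4,5\}$ | $w(u+w)$ |

The first bound is strictly the smallest. It is attained only when the centers are the row types $1,3,4,5$ and type 2 joins type 1. By symmetry, Algorithm 1 merges types 1 and 2 on both sides and pays $\min\{u^2,\,2uv+v^2\}$. Merging types 3 and 4 on both sides costs only $2w^2$.

With $(u,v,w)=(22,9,10)$, we obtain a $73\times73$ matrix with ratio at least $477/200=2.385$. If $v/u\to\sqrt2-1$ and $2w^2/(uv)\to1$, the ratio tends to $1+\sqrt2$.

**Set-up 2 (Real matrices, $p\ge2$).** Take $k_1=k_2=3$, $b>1$, a sufficiently large $M$, and
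$$\begin{bmatrix}2&0&M&M\\0&-2&M&M\\M&M&b&-b\\M&M&-b&b\end{bmatrix}.$$
Merging the first two rows has one-way cost 4, and merging the last two has one-way cost $4b^p$. All other merges are more expensive. Algorithm 1 therefore merges the first two indices on both sides and pays $2^{p+1}$. Merging the last two on both sides costs $4b^p$. The ratio tends to $2^{p-1}$ as $b\downarrow1$.

## 6 Conclusion

We showed that the worst-case ratio of independent clustering is a tensorization constant of the loss. We computed it for matrices under all power losses, for tensors under the absolute loss, and for a class of Bregman losses that includes the Kullback–Leibler and Bernoulli losses.

Two questions remain. For $m\ge3$ and $p\notin\{1,2\}$, Theorem 2 characterizes the ratio, but we have no explicit formula for it. Also, our lower bounds concern independent clustering and the refinement in Theorem 9. They do not rule out better polynomial-time algorithms of other kinds.

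## Appendix A: Proofs for general losses

### A.1 Proof of Theorem 2, upper bound

Assume $\rho_m(d)<\infty$. Apply (3.1) to each block of an output $\mathcal P$, with uniform weights. Constant blocks cost zero by (C1). Multiplying by the block sizes and summing gives
$$L(\mathcal P)\le\frac{\rho_m(d)}{m}\sum_jL_j(P_j).$$
If $\mathcal P^*$ is an optimal co-clustering, then $L_j(P_j)\le\alpha L_j(P_j^*)\le\alpha\,\mathrm{OPT}$ by (2.3). Hence $R_m(d,\alpha)\le\alpha\rho_m(d)$. ∎

### A.2 Proof of Theorem 2, lower bound

Fix a non-constant $F$. By Lemma 10, $V(F)$ and $\bar V(F)$ are continuous in the weights. Approximate the weights by positive multiples of $1/s$ for a large prime $s$, and duplicate points accordingly. At an arbitrarily small change in the ratio, we may thus assume that $F$ is defined on $\mathbb F_s^m$ with uniform weights. Write $V=V(F)$ and $\bar V=\bar V(F)$.

Fix a rational $\theta\in(0,1]$. Below, a parameter $n$ tends to infinity while $F,m,s,\theta$ stay fixed.

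**Step 1: balancing the arguments.** For $\tau\in\mathbb Z_m$, let $F_\tau$ be $F$ with its arguments cyclically shifted by $\tau$. Choose an integer $M$ and a list of functions $H_e$, $e\in\mathbb Z_M$, of the form
$$H_e(x_0,\dots,x_m)=F_\tau(x_1+\xi x_0,\,x_2,\dots,x_m),\qquad\xi\in\{0,1\}.$$
Choose the list so that, for uniform $e$, the shift $\tau$ is uniform and $\xi$ is an independent Bernoulli$(\theta)$ variable.

For $J\subseteq\{0,\dots,m\}$, let $W(J)$ be the dispersion of $H_e$ when $x_J$ varies uniformly, averaged over $e$ and $x_{J^c}$. Then
$$W(\{0\})=\theta\bar V,\qquad W(\{j\})=\bar V\ \ (1\le j\le m),\qquad W(\{1,\dots,m\})=V.\tag{A.1}$$
By (2.3), $W$ is nondecreasing in $J$. Hence $W(J)\ge\theta\bar V$ for every nonempty $J$.

**Step 2: the main part of the tensor.** Let $\Omega=\mathbb F_s^n\times\mathbb F_s$ and $N=|\Omega|$. For $\omega_j=(u_j,b_j)\in\Omega$, define
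$$h(\omega_1,\dots,\omega_m)=\sum_{j<l}\langle u_j,u_l\rangle+\sum_jb_j\in\mathbb F_s.$$
This map has two properties.

- (H1) If one argument is uniform and the others are fixed, then $h$ is uniform.
- (H2) If one argument takes two distinct values and the others are uniform, then the two values of $h$ agree with probability at most $1/s$.

For (H2), the difference of the two values is $\langle u_j-u_j',\sum_{l\ne j}u_l\rangle+b_j-b_j'$. This is either uniform or a nonzero constant.

Every mode contains the set of *regular indices* $\mathcal R=\mathbb Z_M\times\Omega^{m+1}$. For regular indices $a_j=(e_j,\omega_j^0,\dots,\omega_j^m)$, put
$$e=\sum_je_j,\qquad x_i=h(\omega_1^i,\dots,\omega_m^i),\qquad A_{a_1,\dots,a_m}=H_e(x_0,\dots,x_m).\tag{A.2}$$
An *$i$-line* is a subset of $\mathcal R$ on which $\omega^i$ takes all values and all other coordinates are fixed. For each $i$ there are $K=MN^m$ such lines, and $|\mathcal R|=KN$.

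Call $T\subseteq\mathcal R$ a *sunflower of type $J$* if $|T|\ge2$, each coordinate $\omega^i$ with $i\in J$ is injective on $T$, and all other coordinates are constant on $T$. The type is necessarily nonempty.

Place such a $T$ in mode $j$ and draw $a_{-j}$ uniformly from $\mathcal R^{m-1}$. On $T\times\{a_{-j}\}$, the quantities $e$ and $x_{J^c}$ are constant. By (H1), their values are jointly uniform. Let $\pi$ be the empirical law of $x_J$ on this set, and let $U$ be the uniform law on $\mathbb F_s^J$.

Different $x_i$ depend on disjoint coordinates of $a_{-j}$. Thus (H2) gives $\mathbb E\|\pi\|_2^2\le|T|^{-1}+s^{-|J|}$. Since $\|\pi-U\|_2^2=\|\pi\|_2^2-s^{-|J|}$, the Cauchy–Schwarz inequality yields
$$\mathbb E\|\pi-U\|_1\le\sqrt{s^{m+1}/|T|}.\tag{A.3}$$
By Lemma 10 and Markov's inequality, there is a function $\epsilon(r)\to0$, independent of $n$ and $T$, such that
$$\frac{\mathbb E\,D(T\times\{a_{-j}\})}{|T|}\ge W(J)-\epsilon(|T|)\ge\theta\bar V-\epsilon(|T|).\tag{A.4}$$

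**Step 3: a lower bound for all one-way clusterings.** Let $P$ be any partition of $\mathcal R$ into at most $3K$ sets. Split each set according to its $\mathbb Z_M$ coordinate. From each of the at most $3KM$ pieces, repeatedly remove sunflowers of size $r=\lfloor N^{1/(m+2)}\rfloor$.

Apply Lemma 11 to the sets $\{(i,\omega^i):0\le i\le m\}$. It shows that we can continue until at most $(m+1)!\,r^{m+1}$ indices remain in each piece. The total remainder is $o(KN)$. By (2.3) and (A.4), there are numbers $0<\delta_n\to0$, independent of $P$ and $j$, such that
$$\sum_{S\in P}\ \sum_{a_{-j}\in\mathcal R^{m-1}}D(S\times\{a_{-j}\})\ge(\theta\bar V-\delta_n)|\mathcal R|^m.\tag{A.5}$$

**Step 4: the perturbation.** Choose $t$ with $K\le2^t<2K$, and let $\Lambda=\lceil\sqrt{\delta_n}N\rceil$. Add to each mode the set of *anchors* $\mathcal Z=\mathbb F_2^t\times[\Lambda]$. Then
$$\sqrt{\delta_n}\,|\mathcal R|\le|\mathcal Z|=o(|\mathcal R|).$$
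Set $k_j=K+2^t\le3K$ for all $j$.

For each $j\in\{1,\dots,m\}$, give the $j$-lines distinct labels in $\mathbb F_2^t$. Let $\beta_j(a)$ be the label of the $j$-line through $a$. Fix two distinct values $y_0,y_1$ of $F$, and number the modes cyclically. The remaining entries are defined as follows.

- If the only anchor is $a_{j+1}=(z,\ell)$, the entry is $y_{\langle\beta_j(a_j),z\rangle}$.
- If there are at least two anchors, the entry is $y_0$.

Let $Q^i$ be the partition into the $K$ $i$-lines and the $2^t$ sets $\{z\}\times[\Lambda]$. By (H1) and (A.1),
$$L_j(Q^j)=\bar V|\mathcal R|^m,\tag{A.6}$$
$$\mathrm{OPT}\le L(Q^0,\dots,Q^0)\le(\theta\bar V+o(1))|\mathcal R|^m,\tag{A.7}$$
$$L(Q^1,\dots,Q^m)\ge V|\mathcal R|^m.\tag{A.8}$$
In (A.6), every term involving an anchor has constant entries and costs zero. In (A.7), only $x_0$ varies in a regular block. The other blocks contain $o(|\mathcal R|^m)$ positions and have bounded cost per position. In (A.8), $e$ and $x_0$ are constant on a regular block, while $x_1,\dots,x_m$ are independent and uniform. Note also that $\mathrm{OPT}>0$ for large $n$, by (A.5).

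**Step 5: the case $\alpha>1$.** Take $\theta>1/\alpha$. By (A.5) and (A.6), $Q^j$ is an $\alpha$-approximate one-way clustering of mode $j$ for large $n$. By (A.7) and (A.8), the output $(Q^1,\dots,Q^m)$ has ratio at least $V/(\theta\bar V)-o(1)$. Taking $\theta$ close to $1/\alpha$ proves the claim.

**Step 6: the structure of optimal one-way clusterings.** Now take $\alpha=\theta=1$. For a cluster $S$ of a partition $P_j$, let $S'=S\cap\mathcal R$. Define its *core* $S^\circ$ to be a largest intersection of $S$ with a $j$-line. Put $c_0=\inf_c\{d(y_0,c)+d(y_1,c)\}$, which is positive by (C2).

Suppose $S'\ne\emptyset$, the index $a_{j+1}=(z,\ell)$ is an anchor, and the other indices in $a_{-j}$ are regular. Let $n_0$ and $n_1$ count the entries $y_0$ and $y_1$ in $S'\times\{a_{-j}\}$. This set costs at least
$$c_0\min\{n_0,n_1\}\ge c_0\,n_0n_1/|S'|.$$
A uniform $z$ separates two distinct labels with probability $1/2$. Each member of $S'$ has at least $|S'\setminus S^\circ|$ other members outside its line. Hence $\mathbb E_z[n_0n_1]\ge\frac14|S'|\,|S'\setminus S^\circ|$. These terms therefore contribute at least
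$$\frac{c_0}{4}\,|\mathcal Z|\,|\mathcal R|^{m-2}\sum_{S\in P_j}|S'\setminus S^\circ|\tag{A.9}$$
to $L_j(P_j)$, in addition to the terms counted in (A.5).

Let $P_j$ minimize $L_j$. By (A.5) and (A.6), the quantity (A.9) is at most $\delta_n|\mathcal R|^m$. Thus $\sum_S|S'\setminus S^\circ|\le4\sqrt{\delta_n}|\mathcal R|/c_0$. Call a core *large* if it has at least $\sqrt N$ elements. The other cores cover at most $3K\sqrt N=o(|\mathcal R|)$ indices. So the large cores cover a $1-o(1)$ fraction of $\mathcal R$.

**Step 7: the cost of the output.** Draw $a_1,\dots,a_m$ independently and uniformly from $\mathcal R$. With probability $1-o(1)$, each $a_j$ lies in a large core $T_j$ of $P_j$.

On the box $T_1\times\cdots\times T_m$, both $e$ and $x_0$ are constant, and $x_j$ depends only on the $j$th index. The empirical law of $(x_1,\dots,x_m)$ on the box is therefore $\pi_1\otimes\cdots\otimes\pi_m$, where $\pi_j$ is the empirical law of $x_j$ on $T_j\times\{a_{-j}\}$.

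Conditionally on $a_j$, the set $T_j$ is a fixed sunflower of type $\{j\}$ and $a_{-j}$ is uniform. By (A.3), each $\pi_j$ tends to the uniform law in probability. By Lemma 10, the cost per position of the box tends to $V$ in probability.

The boxes are disjoint, and each lies in a block of $\mathcal P$. Hence (2.3) gives $L(\mathcal P)\ge(V-o(1))|\mathcal R|^m$, uniformly over the choice of optimal partitions. Together with (A.7), every output has ratio at least $V/\bar V-o(1)$. ∎

## Appendix B: Proofs for power and Bregman losses

By Theorem 2, it suffices to compute $\rho_m$ in each case.

### B.1 Proof of Lemma 3

Write $\kappa=\kappa_q$, $\gamma=\kappa^{1-p}/2$ and $\lambda=(1-\kappa)^{1-p}$. Since $(1-p)(1-q)=1$,
$$\gamma^{1-q}=2^{q-1}\kappa\le1,\qquad\lambda^{1-q}=1-\kappa.$$
By continuity we may assume $ab\ne0$. Put $s=\sqrt{|ab|}$, and write $\bar\theta=1-\theta$.

**Case 1: $ab>0$.** Changing all signs if necessary, assume $a,b>0$. With $\theta=b/(a+b)$,
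$$t=\theta(t-a)+\bar\theta(t-b)+2\sqrt{\theta\bar\theta}\,s.$$
Hölder's inequality gives
$$|t|\le\big(\gamma|t-a|^p+\gamma|t-b|^p+\lambda s^p\big)^{1/p}\big(\kappa X+(1-\kappa)Y\big)^{1/q},$$
where $X=2^{q-1}(\theta^q+\bar\theta^q)$ and $Y=(4\theta\bar\theta)^{q/2}$. It remains to show that $\kappa X+(1-\kappa)Y\le1$. Since $X\ge1\ge Y$, we may replace $\kappa$ by an upper bound.

If $q\le2$, use $\kappa\le1/2$. Concavity of $x\mapsto x^{q/2}$ gives
$$\frac{X+Y}{2}=\frac{(4\theta^2)^{q/2}+(4\bar\theta^2)^{q/2}+2(4\theta\bar\theta)^{q/2}}{4}\le(\theta^2+\bar\theta^2+2\theta\bar\theta)^{q/2}=1.$$
If $q\ge2$, use $\kappa\le2^{1-q}$. The required inequality becomes $\theta^q+\bar\theta^q+(2^q-2)(\theta\bar\theta)^{q/2}\le1$, which follows from Lemma 12.

**Case 2: $ab<0$.** By symmetry assume $a>0>b$. Put $\theta=a/(a-b)$, $\sigma=\sqrt{\theta\bar\theta}$, $u=a-t$ and $v=t-b$. Then
$$t=\theta v-\bar\theta u,\qquad s=\sigma(u+v).$$
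We must show that $Z:=|t|^p+\lambda s^p$ is at most $\gamma(|u|^p+|v|^p)$. Define
$$\xi=\operatorname{sgn}(t)|t|^{p-1},\qquad\eta=\lambda s^{p-1},\qquad f=\sigma\eta+\theta\xi,\qquad g=\sigma\eta-\bar\theta\xi.$$
Then $\xi=f-g$ and $\sigma\eta=\bar\theta f+\theta g>0$. Also,
$$Z=\xi t+\eta s=fv+gu,\qquad Z=|\xi|^q+(1-\kappa)\eta^q.$$
We claim that
$$2^{q-1}\kappa\,(|f|^q+|g|^q)\le Z.\tag{B.1}$$
If $fg<0$, this follows from $|\xi|^q\ge|f|^q+|g|^q$ and $2^{q-1}\kappa\le1$. Otherwise $f,g\ge0$, and the AM–GM inequality gives $\eta\ge2\sqrt{fg}$. By homogeneity, (3.3) says that
$$\kappa\,(f^{q/2}+g^{q/2})^2\le2(fg)^{q/2}+2^{1-q}|f-g|^q.$$
Multiplying by $2^{q-1}$ and rearranging,
$$2^{q-1}\kappa\,(f^q+g^q)\le|f-g|^q+(1-\kappa)\big(2\sqrt{fg}\big)^q\le Z.$$
This proves (B.1). Hölder's inequality now gives $Z=fv+gu\le Z^{1/q}\big(\gamma|u|^p+\gamma|v|^p\big)^{1/p}$, as required. ∎

### B.2 Proof of Theorem 4

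**Upper bound.** Given $F(x,y)$, let $g(y)$ and $h(x)$ be optimal centers for $F(\cdot,y)$ and $F(x,\cdot)$. By the intermediate value theorem, there is $c$ with $\mathbb E\,\psi(g-c)=0$. Apply Lemma 3 with $t=F-c$, $a=g-c$ and $b=h-c$, and take expectations. The product term vanishes because $g$ and $h$ are independent. Hence
$$V(F)\le\mathbb E|F-c|^p\le\kappa_q^{1-p}\,\bar V(F).$$

**Lower bound.** Fix $z\in(0,1]$. Choose positive weights $w_0+w_1=1$ such that $X=w_1^{1-q}$ and $Y=w_0^{1-q}$ satisfy $X=z^{q/2}Y$. Give both factors of $\{0,1\}^2$ these weights, and set
$$F(1,1)=X,\qquad F(0,1)=F(1,0)=0,\qquad F(0,0)=-Yz^{q-1}.$$
Two values at distance $\delta$ with weights $w_1,w_0$ have dispersion $\delta^p(X+Y)^{1-p}$. Put $T=X+Yz^q$. Since $w_1=X^{1-p}$ and $w_0=Y^{1-p}$,
$$V_1(F)=V_2(F)=(X+Y)^{1-p}\,T.$$
For every $c$,
$$T=(F(1,1)-c)-(1-z)(F(0,1)-c)-z(F(0,0)-c).$$
The three values of $F$ have probabilities $w_1^2$, $2w_0w_1$ and $w_0^2$. Hölder's inequality therefore gives $V(F)\ge T^pS^{1-p}$, where
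$$S=X^2+2^{1-q}XY(1-z)^q+Y^2z^q.$$
Substituting $X=z^{q/2}Y$,
$$\frac{V(F)}{\bar V(F)}\ge\left(\frac{(X+Y)T}{S}\right)^{p-1}=\left(\frac{(1+z^{q/2})^2}{2z^{q/2}+2^{1-q}(1-z)^q}\right)^{p-1}.$$
The supremum over $z$ is $\kappa_q^{1-p}$, which proves (3.5).

**Evaluation.** If $p\ge2$, then $q\le2$ and $1-z^{q/2}\le(1-z)^{q/2}$. Thus
$$(1+z^{q/2})^2=4z^{q/2}+(1-z^{q/2})^2\le4z^{q/2}+2^{2-q}(1-z)^q.$$
It follows that $\kappa_q=1/2$.

For general $p>1$, put $y=\sqrt z$ and $b=\sqrt2-1$, so that $(1-b^2)/2=b$. The quotient in (3.3) equals
$$\frac{2\big[y^q+((1-y^2)/2)^q\big]}{(1+y^q)^2}.$$
Keep only the first term of the numerator when $y\ge b$, and only the second when $y\le b$. In both cases the quotient is at least $2b^q/(1+b^q)^2$. This exceeds $b^q$, because $(1+b)^2=2$. Hence $\kappa_q^{1-p}<b^{-p}=(1+\sqrt2)^p$. ∎

### B.3 Proof of Lemma 5

We first record three facts.

(a) *$J_m$ is concave, symmetric about $1/2$, 1-Lipschitz and nondecreasing on $[0,1/2]$, and $J_m(0)=0$.* Indeed, $G_m$ is concave and $G_m'(u)=(m-1)u^{-1/m}-m$. This derivative lies in $[-1,0]$ on $[1/2,1]$, because $2^{-1/m}\ge1-1/m$. In particular, $J_m(\mu)\le\min\{\mu,1-\mu\}$.

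(b) *$J_m\le J_{m-1}$ for $m\ge2$.* Indeed, $m(u^{-1/m}-1)$ is nonincreasing in $m$.

(c) *$G_m\ge J_m$ on $[0,1]$ for $m\ge2$.* Since $G_m''$ is increasing, $G_m(\mu)-G_m(1-\mu)$ is concave on $[0,1/2]$. It vanishes at both endpoints, so it is nonnegative there.

We now use induction on $m$. For $m=1$, both sides of (3.6) equal $\min\{\mu,1-\mu\}$.

Let $m\ge2$, and let $\mu_x$ be the mean of $F$ when its last argument is $x$. Let $g$ be a majority value of $F$ along the last argument, viewed as a function of the other arguments. Put $c=\mathbb Eg$. Jensen's inequality gives $V_m(F)=\mathbb E|F-g|\ge\mathbb E|\mu_x-c|$. Applying the induction hypothesis to each section,
$$\sum_jV_j(F)\ge\mathbb E\,\Phi(\mu_x),\qquad\Phi(t)=J_{m-1}(t)+|t-c|.\tag{B.2}$$
If $c\in\{0,1\}$, the right side is at least $\min\{\mu,1-\mu\}$, and (a) finishes the proof. Otherwise, replacing $F$ by $1-F$ if necessary, assume $\mu\le c$. Define the affine function
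$$\ell(t)=c-t+tJ_{m-1}(c)/c.$$
It is nonincreasing by (a). On $[0,c]$, concavity of $J_{m-1}$ gives $\Phi\ge\ell$. On $[c,1]$, the Lipschitz property gives $\Phi(t)\ge J_{m-1}(c)=\ell(c)\ge\ell(t)$. Hence (B.2) implies $\sum_jV_j(F)\ge\ell(\mu)$.

If $c\le1/2$, then by (a) and (b),
$$\ell(\mu)\ge\ell(c)=J_{m-1}(c)\ge J_{m-1}(\mu)\ge J_m(\mu).$$
If $c>1/2$, then by the AM–GM inequality and (c),
$$\ell(\mu)=c+(m-1)\mu c^{-1/(m-1)}-m\mu\ge m\mu^{1-1/m}-m\mu=G_m(\mu)\ge J_m(\mu).$$
This completes the induction. ∎

### B.4 Proof of Theorem 6

Let $F$ be binary with mean $\mu$. By Lemma 5 and the concavity of $J_m$,
$$m\bar V(F)\ge2J_m(1/2)\min\{\mu,1-\mu\}=m(2^{1/m}-1)\,V(F).\tag{B.3}$$
For a real random variable $Y$, a median is an optimal center. Therefore
$$\operatorname{disp}(Y)=\int_{\mathbb R}\min\{\mathbb P(Y>t),\mathbb P(Y\le t)\}\,dt=\int_{\mathbb R}\operatorname{disp}(\mathbf 1\{Y>t\})\,dt.$$
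Integrating (B.3) over the level sets extends $\bar V(F)\ge(2^{1/m}-1)V(F)$ to all real $F$.

For the lower bound, let $F$ be the product of $m$ independent Bernoulli$(2^{-1/m})$ variables. Then $V(F)=1/2$ and
$$V_j(F)=2^{-(m-1)/m}(1-2^{-1/m})=\tfrac12(2^{1/m}-1).$$
Thus $\rho_m(d_1)=1/(2^{1/m}-1)$. Since this $F$ is binary, Theorem 2 supplies binary hard inputs. ∎

### B.5 Proof of Theorem 7

The function $\phi$ is the supremum of its tangent lines. This gives (C1) and the identity $\operatorname{disp}(Y)=\mathbb E\phi(Y)-\phi(\mathbb EY)$. Strict convexity gives (C2). The bound $\rho_m\ge m$ was noted after Definition 1. Put $w=1/\phi''$. We include the standard subadditivity argument for completeness.

Suppose $w$ is concave. Taylor's formula gives
$$d_\phi(x,y)=\int_0^1(1-t)\frac{(x-y)^2}{w(y+t(x-y))}\,dt.$$
The map $(u,v)\mapsto u^2/v$ is convex and nonincreasing in $v>0$. Hence $d_\phi$ is jointly convex on $\mathcal C^2$.

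By continuity we may assume that $F$ takes values in $\mathcal C$. Let $\mathbb E_j$ average over the $j$th argument, and put $F_0=F$ and $F_j=\mathbb E_jF_{j-1}$. By telescoping and Jensen's inequality,
$$V(F)=\sum_j\mathbb E\,d_\phi(F_{j-1},F_j)\le\sum_j\mathbb E\,d_\phi(F,\mathbb E_jF)=\sum_jV_j(F).$$
Thus $\rho_m=m$.

Suppose $w$ is not concave. Since $w$ is continuous, there are $x_0,x_1\in\mathcal C$ with midpoint $\bar x$ such that $\bar w:=(w(x_0)+w(x_1))/2>w(\bar x)$. Let $F=x_i+\varepsilon\eta\,w(x_i)$, where the first argument $i\in\{0,1\}$ and the second argument $\eta\in\{\pm1\}$ are uniform. Any further arguments are ignored. As $\varepsilon\to0$,
$$V(F)-V_1(F)=\frac{\varepsilon^2\bar w^2}{2w(\bar x)}+o(\varepsilon^2),\qquad V_2(F)=\frac{\varepsilon^2\bar w}{2}+o(\varepsilon^2).$$
Hence $V(F)>\sum_jV_j(F)$ for small $\varepsilon$, and $\rho_m>m$.

Finally, let $\phi=-\log$, and let the first two arguments be Bernoulli$(\delta)$. Set $F=M$ when both equal 1, and $F=1$ otherwise. As $M\to\infty$,
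$$V(F)\sim(1-\delta^2)\log M,\qquad V_1(F)=V_2(F)\sim\delta(1-\delta)\log M.$$
Thus $\rho_m\ge m(1+\delta)/(2\delta)$ for every $\delta\in(0,1)$, so $\rho_m=\infty$. ∎

## Appendix C: Proofs for the extensions

### C.1 Proof of Theorem 8

Given $F$, order its arguments so that $V_m$ is the largest of the $V_j$. Let $X$ and $X'$ be independent random inputs of $F$. Let $X^{(j)}$ take its first $j$ coordinates from $X'$ and the rest from $X$.

The inputs $X^{(j-1)}$ and $X^{(j)}$ differ only in coordinate $j$. Passing through a nearly optimal center for that coordinate shows that the distance between their $F$-values has $L_p$ norm at most $2V_j^{1/p}$. Also, $F(X^{(m-1)})$ is within $V_m^{1/p}+\varepsilon$ in $L_p$ of a center that depends only on $X'$. This center is independent of $X$. By Minkowski's inequality and the power mean inequality,
$$V^{1/p}\le2\sum_{j<m}V_j^{1/p}+V_m^{1/p}\le\frac{2m-1}{m}\sum_jV_j^{1/p}\le(2m-1)\bar V^{1/p}.$$

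For the lower bound, take the incidence graph of the points and axis-parallel lines of $[s]^m$, with its graph metric. Let $F$ send each point to itself, with uniform weights. Using the lines as centers gives $V_j\le1$. Every vertex is at distance at least $2m-1$ from all but an $m/s$ fraction of the points. Hence $V\ge(1-m/s)(2m-1)^p$. Let $s\to\infty$ and apply Theorem 2. ∎

### C.2 Proof of Theorem 9

Re-optimizing $P_2$ cannot increase the cost, so the upper bound follows from Theorem 2.

For the lower bound, use the construction of Appendix A.2 with $m=2$ and $\theta=1$, but repeat each row anchor $N^2$ times. The column anchors are unchanged. Equation (A.6) still holds, and Step 6 applies to the rows as before. Thus the large cores of any optimal $P_1$ cover a $1-o(1)$ fraction of $\mathcal R$.

Under $(Q^2,Q^2)$, every block containing row anchors is constant. The regular blocks cost $\bar V|\mathcal R|^2$ in total, and the remaining blocks contain $o(|\mathcal R|^2)$ positions. Therefore $\mathrm{OPT}\le(\bar V+o(1))|\mathcal R|^2$.

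Now let $P_2$ be any admissible column partition with $L(P_1,P_2)\le V|\mathcal R|^2$. Then $L_2(P_2)\le V|\mathcal R|^2$. There are at least $N|\mathcal R|$ row anchors, so (A.9) gives $\sum_{S\in P_2}|S'\setminus S^\circ|=O(|\mathcal R|/N)$. The large cores of $P_2$ therefore also cover a $1-o(1)$ fraction of $\mathcal R$. Step 7 yields $L(P_1,P_2)\ge(V-o(1))|\mathcal R|^2$.

Hence every choice of $P_2$ has ratio at least $V/\bar V-o(1)$. Taking the supremum over $F$ completes the proof. ∎

## Appendix D: Auxiliary lemmas

**Lemma 10.** *For a finite set $\mathcal X_0\subseteq\mathcal X$, the dispersion is a bounded and uniformly continuous function of the law on $\mathcal X_0$.*

*Proof.* It is an infimum of finite linear functions, so it is finite and upper semicontinuous. If $\nu_n\to\nu$ and $\delta\in(0,1)$, then $\nu_n\ge(1-\delta)\nu$ coordinatewise for large $n$. Since $d\ge0$, this gives $\operatorname{disp}(\nu_n)\ge(1-\delta)\operatorname{disp}(\nu)$. So the dispersion is continuous on a compact simplex. ∎

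**Lemma 11** (Erdős and Rado, 1960). *Every family of more than $\ell!\,(r-1)^\ell$ distinct sets of size $\ell$ contains $r$ sets whose pairwise intersections are all equal.*

The last inequality is known (see, for example, Jameson, 2014). We include a short proof.

**Lemma 12.** *For $q\ge2$ and $a,b>0$, we have $(a+b)^q\ge a^q+b^q+(2^q-2)(ab)^{q/2}$.*

*Proof.* We have
$$(a+b)^q-a^q-b^q=q(q-1)\,ab\int_0^1\!\!\int_0^1(ax+by)^{q-2}\,dx\,dy.$$
Average the integrand with its image under $x\leftrightarrow y$. By the AM–GM inequality and $(ax+by)(ay+bx)\ge ab(x+y)^2$, this average is at least $(ab)^{(q-2)/2}(x+y)^{q-2}$. The displayed identity at $a=b=1$ gives $q(q-1)\iint(x+y)^{q-2}\,dx\,dy=2^q-2$, and the claim follows. ∎
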